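\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\YY}{\mathscr{Y}}
\newcommand{\JJ}{\mathscr{J}}
\newcommand{\EE}{\mathscr{E}}
\newcommand{\WW}{\mathscr{W}}
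\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\left[#1\right]_{\mathrm{av}}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Tidal Dynamics System with Large Targets]{Sharp Lower Bounds and Microstructure in the Optimal Control of the Two Dimensional Tidal Dynamics System with Large Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, optimal control, scaling law, microstructure, non-uniqueness}
\subjclass[2020]{49J20, 49J45, 35Q35, 35B27}

\begin{abstract}
We study Mohan's tracking problem for the two dimensional tidal dynamics equations, in which the control is penalized in $L^2(0,T;H^{-1})$, when all the targets are multiplied by a large factor $R$. We prove that the best possible reduction of the cost is $\frac{\theta}{2}R^2\|\mathbf{u}^f\|_{L^2}^2+o(R^2)$, where $\mathbf{u}^f$ is the terminal velocity target. The constant $\theta\in(0,\frac13)$ is given by a periodic cell problem and depends only on the viscosity. It is the same for every basin, depth, time horizon and positive friction coefficient. If $\mathbf{u}^f\ne\mathbf{0}$, the natural $O(R)$ bound on optimal controls fails in $L^2(0,T;H^{s-1})$ for every $s>0$. If $\mathbf{u}^f=\mathbf{0}$, the elevation targets are $H^1$ in space and an explicit effective target is nonzero, then the reduction has exact order $R^{3/2}$, and every optimal flow oscillates at the length scale $R^{-1/4}$. Finally, along every ray of targets with $\mathbf{u}^f=\mathbf{0}$, there are targets with at least two optimal controls within distance $o(R)$.
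\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The optimal control theory of fluid models typically provides the existence of a minimizer, an optimality system, and uniqueness under a smallness condition. It says much less about the optimal cost and the optimal flows when the data are not small. In the tidal model of Marchuk and Kagan \cite{MK}, the only nonlinearity is the quadratic bottom friction. This term is monotone, so one might expect that it merely makes strong currents expensive. In this article, we show that optimal controls for large targets exploit the friction through fine oscillations. We determine how much can be gained in this way, and we deduce limits on possible improvements of the known bounds and uniqueness results.

We first describe the model. Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary, $T>0$ and $Q=\Omega\times(0,T)$. After the boundary flow $\bw^0$ has been subtracted, the tidal flow $\bu$ and the elevation $\xi$ satisfy
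\begin{equation}\label{state}
\left\{
\begin{aligned}
\partial_t\bu-\alpha\Delta\bu+\beta\bk\times\bu+\gamma\, b(\bu+\bw^0)+\nabla\xi&=\bff+\U &&\text{in } Q,\\
\partial_t\xi+\dv(h\bu)&=0 &&\text{in } Q,\\
\bu&=\mathbf{0} &&\text{on }\partial\Omega\times(0,T),\\
\bu(0)=\bu_0,\quad \xi(0)&=\xi_0 &&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $b(\bz)=|\bz|\bz$, $\bk\times\bu=(-u_2,u_1)$, $\alpha>0$ is the viscosity and $\beta\in\R$ is the Coriolis parameter. The depth $h\in C^1(\overline\Omega)$ is strictly positive, and $\gamma=r/h$ with a friction coefficient $r>0$. The \emph{background data}
\[
\bw^0\in L^4(Q),\qquad \bff\in L^2(0,T;H^{-1}(\Omega)),\qquad \bu_0,\xi_0\in L^2(\Omega)
\]
are arbitrary and fixed. The control $\U$ ranges over $\UU=L^2(0,T;H^{-1}(\Omega))$. For a square integrable target $Y=(\bu_d,\xi_d,\bu^f,\xi^f)$, the cost functional considered by Mohan \cite{M} is
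\begin{equation}\label{cost}
\begin{aligned}
\JJ(\U;Y)&=\frac12\int_0^T\Big(\|\bu-\bu_d\|_{L^2}^2+\|\xi-\xi_d\|_{L^2}^2+\|\nabla\bu\|_{L^2}^2+\|\U\|_{H^{-1}}^2\Big)\dd t\\
&\quad+\frac12\|\bu(T)-\bu^f\|_{L^2}^2+\frac12\|\xi(T)-\xi^f\|_{L^2}^2 .
\end{aligned}
\end{equation}
We minimize $\JJ(\cdot\,;RY)$ and let $R\to\infty$. For zero background data, this is equivalent to keeping the target fixed and letting $r\to\infty$.

Let us recall what is known. The solvability of \eqref{state} is established in \cite{MK,MMS}. In \cite{M}, the author proves that \eqref{cost} has a minimizer, derives first order conditions, and gives a uniqueness criterion (Theorem 3.8 there) under a smallness condition involving $T$ and the data. Dynamic programming for the same system is treated in \cite{M2}. The $L^2(0,T;H^{-1})$ penalty is also used for parabolic problems under the name of energy regularization \cite{LSTY}. For semilinear elliptic equations, \cite{ADH} gives a criterion for global uniqueness, and Pighin \cite{P} constructs special targets with two optimal controls. Christof and Hafemeyer \cite{CH} obtain non-uniqueness for every non-affine, weakly continuous control-to-state map, provided that both a desired state and a desired control may be chosen freely. These results show that some exceptional data exist, and, as noted in \cite[Section 4]{CH}, that argument does not tell how often they occur. We are not aware of earlier asymptotics for the minimum of \eqref{cost} with large targets.

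Our results are the following. They hold for every $T>0$, however small.
\begin{enumerate}
\item[(i)] For every target $Y$,
\[
\lim_{R\to\infty}R^{-2}\min_{\U\in\UU}\JJ(\U;RY)=\frac12\|Y\|^2-\frac{\theta}{2}\|\bu^f\|_{L^2}^2 ,
\]
where $\|Y\|$ is the $L^2$ norm of $Y$, and $\theta=\theta(\alpha)\in(0,\frac13)$ depends only on the viscosity (Theorem \ref{thmA}).
\item[(ii)] If $\bu^f\neq\mathbf{0}$, a fixed fraction of every optimal control lies at spatial frequencies of order at least $R^{1/2}$. Hence the bound $\|\U\|_{\UU}=O(R)$ on optimal controls cannot be upgraded by any positive number of space derivatives, even for smooth data (Theorem \ref{thmB}).
\item[(iii)] Suppose that $\bu^f=\mathbf{0}$, that the elevation targets are $H^1$ in space, and that the effective target $\bg$ in \eqref{geff} is nonzero. Then the best reduction of the cost has exact order $R^{3/2}$, and we find its coefficient up to an absolute factor (Theorem \ref{thmC}). Every optimal flow oscillates at the length scale $R^{-1/4}$ and runs against $\bg$ on a fixed fraction of $Q$ (Theorem \ref{thmD}).
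\item[(iv)] If $\bu^f=\mathbf{0}$, there is a target with at least two optimal controls within distance $o(R)$ of $RY$ (Theorem \ref{thmE}). Thus, in the space of targets with $\bu^f=\mathbf{0}$, uniqueness does not extend to any nonempty open cone. In contrast with \cite{P,CH}, the direction of the target is prescribed up to an arbitrarily small error, and no desired control is needed.
\end{enumerate}
We do not find $\theta$ in closed form, we do not prove that the coefficient in (iii) converges, and we leave (iv) open for $\bu^f\ne\mathbf{0}$.

The mechanism is as follows. To maintain a slowly varying current of size $A$ against the friction costs about $A^4$. However, there are periodic profiles $V$ with mean one for which $|V|V$ has mean zero. A current $AV(x_2/\varepsilon)\be_1$ costs only about $A^2\varepsilon^{-2}+A^4\varepsilon^2$, which is of order $A^3$ for $\varepsilon=A^{-1/2}$. With other profiles, the averaged friction even accelerates the mean flow, and this produces the gain in (i).

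Several ideas that we use come from elsewhere. The competition between a gradient norm and a negative norm is familiar from the work of M\"uller \cite{Mu}, Kohn and M\"uller \cite{KM} and Choksi \cite{Ch} on microstructure. Oscillating inputs are used to modify a nonlinearity in the theory of dither \cite{ZS}, and to generate new directions of motion in the method of Agrachev and Sarychev \cite{AS}. The proof of (i) follows the scheme of $\Gamma$-convergence \cite{DM}, and the last step in the proof of (iv) is a version of the Br{\o}ndsted--Rockafellar argument \cite{BR}. All the proofs are variational, and the adjoint system of \cite{M} is not used.

Section \ref{sec2} contains the functional setting, a stability estimate, the energy estimates and the cell problem that defines $\theta$. The results (i)--(iv) are proved in Section \ref{sec3}, in this order.

\section{Mathematical Formulation}\label{sec2}

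This section collects the estimates that we need for \eqref{state} and introduces the constant $\theta$.

\subsection{Functional setting}
We use the same notation for spaces of scalar, vector and matrix valued functions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$ in space, and $\|\cdot\|_Q$ and $(\cdot,\cdot)_Q$ for those of $L^2(Q)$. The space $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$, and $H^{-1}(\Omega)$ carries the dual norm. The divergence of a matrix is taken row by row. Thus
\[
\|\U\|_{\UU}=\min\{\|F\|_Q:\ F\in L^2(Q;\R^{2\times2}),\ \dv F=\U\},
\]
and we call the minimizer the \emph{flux} of $\U$. The space
\[
\WW=\{\bv\in L^2(0,T;H_0^1(\Omega)):\ \partial_t\bv\in\UU\}
\]
embeds into $C([0,T];L^2(\Omega))$ and, by Ladyzhenskaya's inequality, into $L^4(Q)$. By the Aubin--Lions lemma, it embeds compactly into $L^2(Q)$. The space of targets is the Hilbert space $\YY=L^2(Q)\times L^2(Q)\times L^2(\Omega)\times L^2(\Omega)$.

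Unless they are called absolute, the constants $c,C>0$ may depend on $\Omega$, $T$, the coefficients, the background data and $Y$, but never on $R$. We set
\[
\sigma=\alpha+\sqrt{1+\alpha^2}>1 .
\]
Since $\sigma^2-2\alpha\sigma=1$, Young's inequality gives
\begin{equation}\label{young}
\sigma(xy-\alpha y^2)\le\tfrac12(x^2+y^2)\qquad\text{for all }x,y\in\R .
\end{equation}
We use the Riemann--Lebesgue lemma in the following form. If $p$ is periodic and locally integrable, then $p(\cdot/\varepsilon)$ converges to its mean as $\varepsilon\to0$ when tested against compactly supported continuous functions. If $p\in L^2_{\mathrm{loc}}$, the convergence is also weak in $L^2_{\mathrm{loc}}$.

\subsection{Nonlinear operator}
For $\by,\bz\in\R^2$, we have
\begin{equation}\label{bineq}
|b(\by)-b(\bz)|\le(|\by|+|\bz|)|\by-\bz|,\qquad (b(\by)-b(\bz))\cdot(\by-\bz)\ge\tfrac12|\by-\bz|^3 .
\end{equation}
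The second inequality holds because its left side equals $\frac12(|\by|+|\bz|)\big(|\by-\bz|^2+(|\by|-|\bz|)^2\big)$.

We shall compare \eqref{state} with the reduced equation
\begin{equation}\label{red}
\partial_t\bv-\alpha\Delta\bv+\gamma_0\,b(\bv)=\dv F+G\qquad\text{in }D\times(t_0,t_1).
\end{equation}
Here $D$ is either $\Omega$, with the Dirichlet condition, or a flat square torus. The coefficient $\gamma_0(x)$ lies between two positive constants, and $F,G\in L^2(D\times(t_0,t_1))$. By the theory of monotone operators \cite[Chapter 2]{L}, every initial value in $L^2(D)$ gives a unique solution in the analogue of $\WW$.

\begin{lemma}\label{stab}
Let $\bv_1,\bv_2$ solve \eqref{red} with the same $\gamma_0$ and with the data $(F_1,G_1)$, $(F_2,G_2)$. Then $\bw=\bv_1-\bv_2$ satisfies
\[
\|\bw(t_1)\|^2+\alpha\int_{t_0}^{t_1}\|\nabla\bw\|^2\dd t\le\|\bw(t_0)\|^2+\int_{t_0}^{t_1}\!\!\int_D\Big(\frac{|F_1-F_2|^2}{\alpha}+\frac{2|G_1-G_2|^{3/2}}{\sqrt{\gamma_0}}\Big)\dd x\dd t .
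\]
\end{lemma}

\begin{proof}
Test the difference of the equations with $\bw$. Then use \eqref{bineq} and the inequalities $|F||\nabla\bw|\le\frac\alpha2|\nabla\bw|^2+\frac1{2\alpha}|F|^2$ and $|G||\bw|\le\frac12\gamma_0|\bw|^3+\gamma_0^{-1/2}|G|^{3/2}$.
\end{proof}

The exponent $3/2$ is important: a source $G$ of size $R$ changes the solution only by $o(R)$. This allows us to cut off solutions. Let $0\le\varphi\le1$ be a smooth, compactly supported function of $x$, and let $\bv$ solve \eqref{red} near its support. For any coefficient $\gamma_1$, we then have
\begin{equation}\label{cut}
\begin{aligned}
\partial_t(\varphi\bv)-\alpha\Delta(\varphi\bv)+\gamma_1b(\varphi\bv)&=\dv(\varphi F)+(\gamma_1\varphi^2-\gamma_0\varphi)\,b(\bv)+H,\\
H&=\varphi G-(F+2\alpha\nabla\bv)\nabla\varphi-\alpha\bv\Delta\varphi .
\end{aligned}
\end{equation}

\subsection{Solvability and energy estimates}
For every $\U\in\UU$, the system \eqref{state} has a unique weak solution $(\bu,\xi)\in\WW\times H^1(0,T;L^2(\Omega))$; see \cite{MK,MMS} and \cite[Theorem 2.5]{M}. We denote the solution for $\U=\mathbf{0}$ by $(\bar\bu,\bar\xi)$, and we put
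\[
S(\U)=(\bu,\xi,\bu(T),\xi(T))\in\YY,\qquad \EE(\U)=\JJ(\U;0)=\tfrac12\big(\|S(\U)\|_{\YY}^2+\|\nabla\bu\|_Q^2+\|\U\|_{\UU}^2\big).
\]
If $F_{\bff}$ is the flux of $\bff$, the first equation in \eqref{state} reads
\begin{equation}\label{asred}
\partial_t\bu-\alpha\Delta\bu+\gamma b(\bu)=\U+\dv F^0+G^0,
\end{equation}
where $F^0=F_{\bff}-\xi\,\mathrm{Id}$ and $G^0=-\beta\bk\times\bu-\gamma\big(b(\bu+\bw^0)-b(\bu)\big)\in L^2(Q)$. By \eqref{bineq},
\begin{equation}\label{G0}
|G^0|\le C\big(|\bu|+|\bw^0||\bu|+|\bw^0|^2\big),\qquad \|G^0\|_{L^{3/2}(Q)}\le C\big(1+\|\bu\|_{L^3(Q)}\big).
\end{equation}

\begin{lemma}\label{energy}
For every $\U\in\UU$, we have
\begin{gather}
\sup_{t\in[0,T]}\big(\|\bu(t)\|^2+\|\xi(t)\|^2\big)+\|\nabla\bu\|_Q^2+\|\bu\|_{L^3(Q)}^3\le C\big(1+\|\U\|_{\UU}^2\big),\label{en1}\\
\sigma\int_Q\gamma|\bu|^3\le\EE(\U)+C\big(1+\EE(\U)\big)^{5/6}.\label{en2}
\end{gather}
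\end{lemma}

\begin{proof}
We test the two equations in \eqref{state} with $\bu$ and $\xi/h$. The terms containing $\xi\dv\bu$ cancel, and we obtain
\[
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\int_\Omega\Big(|\bu|^2+\frac{\xi^2}{h}\Big)+\alpha\|\nabla\bu\|^2+\int_\Omega\gamma|\bu|^3=\langle\U,\bu\rangle+\varrho(t),
\]
where $\varrho=\langle\bff,\bu\rangle+(G^0,\bu)-(\xi,\bu\cdot\nabla h/h)$. Now \eqref{en1} follows from \eqref{G0} and the inequalities of Young and Gronwall.

Put $N=1+\EE(\U)$. By \eqref{en1}, $\|\nabla\bu\|_Q+\|\xi\|_Q\le CN^{1/2}$ and $\|\bu\|_{L^3(Q)}\le CN^{1/3}$. Hence $\int_0^T|\varrho|\dd t\le CN^{5/6}$. We integrate the identity over $(0,T)$ and apply \eqref{young} with $x=\|\U(t)\|_{H^{-1}}$ and $y=\|\nabla\bu(t)\|$ to get \eqref{en2}.
\end{proof}

\begin{remark}\label{weak}
We recall the compactness behind the existence theorem \cite[Theorem 3.2]{M}. By \eqref{en1} and the equations, a bounded set of controls gives a bounded set of states in $\WW\times H^1(0,T;L^2(\Omega))$. The corresponding flows are therefore relatively compact in $L^2(Q)$, which suffices to pass to the limit in the friction term. It follows that $S$ is weakly sequentially continuous and that $\EE$ is weakly sequentially lower semicontinuous. Thus optimal controls exist. Moreover, if $Y_n\to Y$ in $\YY$, then optimal controls for $Y_n$ are bounded, and their weak limit points are optimal for $Y$.
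\end{remark}

\subsection{The cell problem}
We write $\av{\,\cdot\,}$ for the spatial average over a torus.

\begin{definition}\label{cell}
A \emph{cell} consists of a flat square torus $D$ of any size, numbers $\tau,\gamma_0>0$, a nonzero field $F\in L^2(D\times(0,\tau);\R^{2\times2})$, and the solution $\bv$ of
\[
\partial_t\bv-\alpha\Delta\bv+\gamma_0b(\bv)=\dv F\ \text{ in }D\times(0,\tau),\qquad\bv(0)=\mathbf{0}.
\]
Its \emph{mean} and its \emph{cost} are
\[
\mm=\av{\bv(\tau)},\qquad \mathcal{C}=\int_0^\tau\av{|F|^2+|\nabla\bv|^2}\dd t+\av{|\bv(\tau)|^2}.
\]
We define $\theta=\theta(\alpha)$ as the supremum of $|\mm|^2/\mathcal{C}$ over all cells.
\end{definition}

The forcing of a cell has zero average, so its mean is created by the friction alone. Given $a,\varepsilon>0$ and a rotation $O$, the functions
\begin{equation}\label{scale}
aO\bv(x/\varepsilon,t/\varepsilon^2),\qquad a\varepsilon^{-1}OF(x/\varepsilon,t/\varepsilon^2)
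\end{equation}
form a new cell, with friction $\gamma_0/(a\varepsilon^2)$, duration $\varepsilon^2\tau$, mean $aO\mm$ and cost $a^2\mathcal{C}$.

We fix, once and for all, a smooth $1$-periodic function $W$ with
\begin{equation}\label{W}
\int_0^1W=0,\qquad\int_0^1|W|W<0 .
\end{equation}
For example, mollify the periodic function that equals $1$ on $(0,\frac23)$ and $-2$ on $(\frac23,1)$.

\begin{lemma}\label{theta}
There is an absolute constant $c_0>0$ such that $\dfrac{c_0}{\sigma}\le\theta\le\dfrac1{1+2\sigma}<\dfrac13$.
\end{lemma}

\begin{proof}
For any cell, the energy identity and \eqref{young} give
\[
\sigma\av{|\bv(\tau)|^2}+2\sigma\gamma_0\int_0^\tau\av{|\bv|^3}\dd t\le\int_0^\tau\av{|F|^2+|\nabla\bv|^2}\dd t .
\]
Since $\frac{\mathrm{d}}{\mathrm{d}t}\av{\bv}=-\gamma_0\av{b(\bv)}$, H\"older's inequality yields $|\mm|^2\le2\gamma_0\int_0^\tau\av{|\bv|^3}\dd t$. Also $|\mm|^2\le\av{|\bv(\tau)|^2}$. Therefore $\mathcal{C}\ge(1+2\sigma)|\mm|^2$.

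For the lower bound, let $m$ be the local solution of
\[
m'(t)=-\int_0^1|m(t)+tW(y)|\,(m(t)+tW(y))\dd y,\qquad m(0)=0 .
\]
By \eqref{W}, $m$ does not vanish identically, so we can fix $\tau$ with $m(\tau)\neq0$. For $v(y,t)=m(t)+tW(y)$, the function $\partial_tv+|v|v$ has mean zero in $y$. Hence it equals $\partial_yp$ for a bounded function $p$ that is periodic in $y$. Then
\[
\bv=v(x_1/\varepsilon,t)\,\be_1,\qquad F=(\varepsilon p-\alpha\varepsilon^{-1}\partial_yv)(x_1/\varepsilon,t)\,\be_1\otimes\be_1
\]
is a cell with $\gamma_0=1$ and mean $m(\tau)\be_1$. Its cost is at most $C(1+\varepsilon^2+(1+\alpha^2)\varepsilon^{-2})$, with $C$ absolute. We take $\varepsilon^2=\sigma$.
\end{proof}

\section{Optimal Control Problem with Large Targets}\label{sec3}

In this section, we analyze the minimizers of $\JJ(\cdot\,;RY)$ as $R\to\infty$. Expanding the squares in \eqref{cost}, we find
\[
\min_{\U\in\UU}\JJ(\U;Y)=\frac12\|Y\|_{\YY}^2-\Phi(Y),\qquad\Phi(Y):=\max_{\U\in\UU}\big\{(Y,S(\U))_{\YY}-\EE(\U)\big\}.
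\]
Since $\JJ(\mathbf{0};RY)=\frac12R^2\|Y\|_{\YY}^2+O(R)$, the number $\Phi(RY)$ is, up to $O(R)$, the largest reduction of the cost that a control can achieve.

\subsection{The limit of the optimal cost}
Our main theorem identifies the leading order of this reduction.

\begin{theorem}\label{thmA}
For every $Y=(\bu_d,\xi_d,\bu^f,\xi^f)\in\YY$, we have
\begin{equation}\label{mainlim}
\lim_{R\to\infty}\frac1{R^2}\min_{\U\in\UU}\JJ(\U;RY)=\frac12\|Y\|_{\YY}^2-\frac{\theta(\alpha)}2\|\bu^f\|^2 .
\end{equation}
If $\bu_R$ is any optimal flow for the target $RY$, then $\bu_R(T)/R\rightharpoonup\theta\bu^f$ weakly in $L^2(\Omega)$.
\end{theorem}

The proof rests on two lemmas: a lower bound valid for all controls, and a matching construction. In both, we use the following consequence of \eqref{G0} and \eqref{en1}. If $\|\U\|_{\UU}=O(R)$ and $t_R\to T$, then
\begin{equation}\label{negl}
\|\bu\|_Q=O(R^{2/3}),\qquad\|G^0\|_{L^{3/2}(Q)}=O(R^{2/3}),\qquad\|F^0\|_{L^2(\Omega\times(t_R,T))}=o(R).
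\end{equation}
For $\ell>0$, let $K_j$ be the open squares of the grid of mesh $\ell$ that are contained in $\Omega$. Let $\gamma_j$ be the value of $\gamma$ at the center of $K_j$, so that $|\gamma-\gamma_j|\le C\ell$ on $K_j$. For $\mm\in L^2(\Omega)$, let $\Pi_\ell\mm$ equal the average of $\mm$ on each $K_j$, and zero elsewhere. Then $\Pi_\ell\mm\to\mm$ in $L^2(\Omega)$ as $\ell\to0$.

\begin{lemma}\label{liminf}
Let $R\to\infty$ along a sequence, and let the controls $\U=\U_R$ satisfy $\EE(\U)=O(R^2)$ and $\bu(T)/R\rightharpoonup\mm$ in $L^2(\Omega)$. Then
\[
\liminf_{R\to\infty}R^{-2}\EE(\U)\ge\frac{\|\mm\|^2}{2\theta}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the flux of $\U$. After passing to a subsequence, we may assume that $R^{-2}\EE(\U)$ converges to its lower limit $E$. By \eqref{en1}, we may also assume that the functions
\[
R^{-2}\Big(\int_0^T\big(|F|^2+|\nabla\bu|^2\big)\dd t+|\bu(T)|^2\Big)\qquad\text{and}\qquad R^{-2}\int_0^T|\bu|^3\dd t
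\]
converge weakly$^*$ to finite measures $\mu$ and $\nu$ on $\overline\Omega$. Note that $\mu(\overline\Omega)\le2E$. By \eqref{en1} again, there is $t_R\in(T-R^{-1/2},T)$ with $\|\bu(t_R)\|_{L^3}^3\le CR^{5/2}$. In particular, $\|\bu(t_R)\|=o(R)$.

Fix $\ell$, a square $K_j$, and $\varphi\in C_c^\infty(K_j)$ with $0\le\varphi\le1$. We regard $K_j$ as a torus. By \eqref{asred} and \eqref{cut}, the function $\varphi\bu$ solves the reduced equation on this torus with the coefficient $\gamma_j$ and the right hand side
\[
\dv(\varphi F+\varphi F^0)+(\gamma_j\varphi^2-\gamma\varphi)\,b(\bu)+H,\qquad\text{where }\|H\|_{L^{3/2}}=O(R).
\]
Let $\bv$ solve the reduced equation on the same torus, for $t\in(t_R,T)$, with the coefficient $\gamma_j$, the right hand side $\dv(\varphi F)$ and $\bv(t_R)=\mathbf{0}$. Lemma \ref{stab} and \eqref{negl} give
\begin{equation}\label{comp}
\limsup_{R\to\infty}R^{-2}\Big(\|(\bv-\varphi\bu)(T)\|^2+\int_{t_R}^T\|\nabla(\bv-\varphi\bu)\|^2\dd t\Big)\le d(\varphi)^2,
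\end{equation}
where $d(\varphi)^2=C\int_{K_j}|\gamma_j\varphi^2-\gamma\varphi|^{3/2}\dd\nu$ and $C$ does not depend on $\ell$, $j$ or $\varphi$.

Up to a shift in time, $(\bv,\varphi F)$ is a cell, unless both functions vanish. Hence Definition \ref{cell} gives
\[
\frac1{\ell\sqrt\theta}\Big|\int_{K_j}\bv(T)\dd x\Big|\le\Big(\int_{t_R}^T\big(\|\varphi F\|^2+\|\nabla\bv\|^2\big)\dd t+\|\bv(T)\|^2\Big)^{1/2}.
\]
We divide by $R$ and let $R\to\infty$. Using \eqref{comp}, the triangle inequality and $\|\bu\otimes\nabla\varphi\|_Q=o(R)$, we obtain
\[
\frac1{\ell\sqrt\theta}\Big|\int_{K_j}\varphi\mm\dd x\Big|\le\Big(\int\varphi^2\dd\mu\Big)^{1/2}+(1+\theta^{-1/2})\,d(\varphi).
\]
Now let $\varphi$ increase to $1$ at every point of the open square $K_j$. By dominated convergence,
\[
\frac1{\ell\sqrt\theta}\Big|\int_{K_j}\mm\dd x\Big|\le\mu(K_j)^{1/2}+C\ell^{3/4}\nu(K_j)^{1/2}.
\]
Taking the Euclidean norm over $j$, we find $\theta^{-1/2}\|\Pi_\ell\mm\|\le(2E)^{1/2}+C\ell^{3/4}\nu(\overline\Omega)^{1/2}$. The lemma follows as $\ell\to0$.
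\end{proof}

\begin{lemma}\label{limsup}
For every $Y\in\YY$, we have $\displaystyle\liminf_{R\to\infty}R^{-2}\Phi(RY)\ge\frac\theta2\|\bu^f\|^2$.
\end{lemma}

\begin{proof}
Fix $\theta'\in(0,\theta)$. By \eqref{scale}, there is a cell $(\bv_*,F_*)$ with friction $1$, mean $\be_1$ and cost at most $1/\theta'$. Put $M_*=\int\av{|\bv_*|^3}\dd t$. Fix $\ell$, let $\mm_j$ be the value of $\theta'\Pi_\ell\bu^f$ on $K_j$, and discard the squares on which $\mm_j=\mathbf{0}$. For each $j$, apply \eqref{scale} to $(\bv_*,F_*)$ with
\[
a=R|\mm_j|,\qquad\varepsilon^2=\frac1{\gamma_jR|\mm_j|},\qquad O\be_1=\frac{\mm_j}{|\mm_j|}.
\]
We shift the resulting cell in time so that it ends at $T$, extend it by zero to earlier times, and extend it periodically to $\R^2$. This gives a pair $(\bv_j,F_j)$ with friction $\gamma_j$, mean $R\mm_j$ and cost at most $R^2|\mm_j|^2/\theta'$. Moreover,
\[
\int_0^T\av{|\bv_j|^3}\dd t=\frac{M_*R^2|\mm_j|^2}{\gamma_j},\qquad\int_0^T\av{|\bv_j|^2}\dd t=O(R).
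\]
For large $R$, all these pairs vanish up to a time $t_R>0$ with $T-t_R=O(1/R)$.

Choose $\varphi_j\in C_c^\infty(K_j)$ with $0\le\varphi_j\le1$, and define
\[
\U=\dv\sum_j\varphi_jF_j,\qquad\bz=\sum_j\varphi_j\bv_j .
\]
By the Riemann--Lebesgue lemma, $\bz(T)/R\rightharpoonup\sum_j\varphi_j\mm_j$ in $L^2(\Omega)$, and
\begin{equation}\label{zcost}
\limsup_{R\to\infty}R^{-2}\big(\|\U\|_{\UU}^2+\|\nabla\bz\|_Q^2+\|\bz(T)\|^2\big)\le\sum_j\frac{\ell^2|\mm_j|^2}{\theta'}\le\theta'\|\bu^f\|^2 .
\end{equation}
Let $(\bu,\xi)$ be the solution of \eqref{state} with this control. It equals $(\bar\bu,\bar\xi)$ on $[0,t_R]$. The second equation in \eqref{state} and \eqref{en1} give
\[
\sup_t\|\xi(t)\|\le C+C(T-t_R)^{1/2}\|\nabla\bu\|_Q=o(R).
\]
By \eqref{cut}, $\bz$ solves the reduced equation in $\Omega$ with the coefficient $\gamma$ and the right hand side
\[
\U+\sum_j(\gamma\varphi_j^2-\gamma_j\varphi_j)\,b(\bv_j)+H,\qquad\text{where }\|H\|_{L^{3/2}(Q)}=O(R).
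\]
We compare this with \eqref{asred} on $(t_R,T)$, using Lemma \ref{stab}, \eqref{negl} and the Riemann--Lebesgue lemma. On $[0,t_R]$, the difference $\bu-\bz=\bar\bu$ does not depend on $R$. Therefore
\[
\limsup_{R\to\infty}R^{-2}\big(\|(\bu-\bz)(T)\|^2+\|\nabla(\bu-\bz)\|_Q^2\big)\le d^2:=CM_*\sum_j|\mm_j|^2\int_{K_j}|\gamma\varphi_j^2-\gamma_j\varphi_j|^{3/2}\dd x,
\]
where $C$ does not depend on $\ell$ or on the $\varphi_j$. The components $\bu$, $\xi$ and $\xi(T)$ of $S(\U)$ are $o(R)$. Together with \eqref{zcost}, this yields
\[
\liminf_{R\to\infty}\frac{\Phi(RY)}{R^2}\ge\Big(\bu^f,\sum_j\varphi_j\mm_j\Big)-d\,\|\bu^f\|-\frac12\big(\sqrt{\theta'}\,\|\bu^f\|+d\big)^2 .
\]
As each $\varphi_j$ increases to $1$ on $K_j$, the first term tends to $\theta'\|\Pi_\ell\bu^f\|^2$, and the limit of $d^2$ is at most $CM_*\ell^{3/2}\|\bu^f\|^2$. We let $\ell\to0$ and then $\theta'\to\theta$.
\end{proof}

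\begin{proof}[Proof of Theorem \ref{thmA}]
Let $\U_R$ be optimal for $RY$, with the state $(\bu_R,\xi_R)$. Comparison with the zero control gives $\EE(\U_R)=O(R^2)$. Thus every sequence $R\to\infty$ has a subsequence along which $\bu_R(T)/R$ converges weakly to some $\mm$.

By \eqref{negl}, $\bu_R/R\to\mathbf{0}$ in $L^2(Q)$. The functions $\xi_R(t)/R$ are uniformly bounded in $L^2(\Omega)$, and $\|\xi_R(t)-\xi_0\|_{H^{-1}}\le C\|\bu_R\|_Q=o(R)$. Hence $S(\U_R)/R\rightharpoonup(\mathbf{0},0,\mm,0)$ in $\YY$. By Lemma \ref{liminf}, along the subsequence,
\[
\limsup_{R\to\infty}\frac{\Phi(RY)}{R^2}\le(\bu^f,\mm)-\frac{\|\mm\|^2}{2\theta}=\frac\theta2\|\bu^f\|^2-\frac{\|\mm-\theta\bu^f\|^2}{2\theta}.
\]
Lemma \ref{limsup} now forces $\mm=\theta\bu^f$ and $R^{-2}\Phi(RY)\to\frac\theta2\|\bu^f\|^2$. Since the sequence was arbitrary, the proof is complete.
\end{proof}

\begin{remark}
(1). By Lemma \ref{theta}, for $Y\neq0$ the ratio $\min\JJ(\cdot\,;RY)/\JJ(\mathbf{0};RY)$ has a limit greater than $\frac23$. The limit is less than $1$ exactly when $\bu^f\ne\mathbf{0}$.

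(2). For zero background data, dividing the state and the control by $R$ replaces $(r,RY)$ by $(rR,Y)$. Hence the right side of \eqref{mainlim} is also the limit of $\min\JJ(\cdot\,;Y)$ as $r\to\infty$.

(3). The independence of $T$ is a nonlinear effect. Take $r=0$, zero background data and $Y=(\mathbf{0},0,\bu^f,0)$, so that $\Phi(RY)=R^2\Phi(Y)$. The optimal control for $Y$ satisfies $\EE(\U)\le(\bu^f,\bu(T))$, and so $\EE(\U)\le2\|\bu^f\|^2$. The equation then gives $\|\bu(T)\|_{H^{-1}}\le C\sqrt T$, with $C$ independent of $T$. Thus $\bu(T)\rightharpoonup\mathbf{0}$ and $\Phi(Y)\to0$ as $T\to0$. So a short horizon does not make the problem close to its linearization at rest uniformly in the target.

(4). In \cite{M}, $L^2(Q)$ is mentioned as an alternative space for the control and its penalty. With that choice, the gain in \eqref{mainlim} disappears. Indeed, optimal controls then satisfy $\|\U\|_Q=O(R)$. Take $t_R$ as in Lemma \ref{liminf} and compare \eqref{asred} with the zero solution, treating $\U$ as a part of $G$. Lemma \ref{stab} gives $\|\bu(T)\|=o(R)$, and the limit becomes $\frac12\|Y\|_{\YY}^2$.
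\end{remark}

\subsection{Lack of uniform regularity of optimal controls}
Let $P_\Lambda$ be the spectral projection of the Dirichlet Laplacian $-\Delta$ onto the eigenvalues not exceeding $\Lambda$. We use the spectral norms $\|\cdot\|_{H^s}=\|(-\Delta)^{s/2}\cdot\|$, which may be infinite.

\begin{theorem}\label{thmB}
Let $Y\in\YY$ with $\bu^f\ne\mathbf{0}$. There are $c,C>0$ such that, for all large $R$, every optimal control $\U_R$ for $RY$ satisfies
\[
cR\le\|(I-P_{cR})\U_R\|_{\UU}\le\|\U_R\|_{\UU}\le CR .
\]
In particular, $\|\U_R\|_{L^2(0,T;H^{s-1})}\ge(cR)^{1+s/2}$ for every $s>0$.
\end{theorem}

\begin{proof}
Only the first inequality remains to be proved. Fix $K\ge1$ and $\kappa>0$. By \eqref{en1}, there is $t_R\in(T-K/R,T)$ with $\|\bu_R(t_R)\|_{L^3}^3\le CR^3/K$. Since $\|P_{\kappa R}\U_R\|_Q\le(\kappa R)^{1/2}\|\U_R\|_{\UU}$, H\"older's inequality gives
\[
\int_{t_R}^T\!\int_\Omega|P_{\kappa R}\U_R|^{3/2}\le C(K/R)^{1/4}\big(\kappa^{1/2}R^{3/2}\big)^{3/2}=CK^{1/4}\kappa^{3/4}R^2 .
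\]
We compare \eqref{asred} with the zero solution on $(t_R,T)$, treating $P_{\kappa R}\U_R$ as a part of $G$. Theorem \ref{thmA}, Lemma \ref{stab} and \eqref{negl} yield
\[
\theta^2\|\bu^f\|^2\le\liminf_{R\to\infty}\frac{\|\bu_R(T)\|^2}{R^2}\le C\Big(K^{-2/3}+K^{1/4}\kappa^{3/4}+\liminf_{R\to\infty}\frac{\|(I-P_{\kappa R})\U_R\|_{\UU}^2}{R^2}\Big).
\]
Here $C$ is independent of $K$, $\kappa$ and the choice of the optimal controls. It remains to take $K$ large and then $\kappa$ small.
\end{proof}

\subsection{Targets with zero terminal velocity}
If $\bu^f=\mathbf{0}$, Theorem \ref{thmA} only says that $\Phi(RY)=o(R^2)$. We now find the true order under the assumption
\begin{equation}\label{hyp}
\bu^f=\mathbf{0},\qquad\xi^f\in H^1(\Omega),\qquad\xi_d\in L^2(0,T;H^1(\Omega)).
\end{equation}
We define the \emph{effective target}
\begin{equation}\label{geff}
\bg=\bu_d+h\nabla\chi\in L^2(Q),\qquad\text{where }\ \chi(t)=\xi^f+\int_t^T\xi_d(s)\dd s .
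\end{equation}
Differentiating $(\xi,\chi)$ in time and using the second equation in \eqref{state}, we find $(Y,S(\U))_{\YY}=(\bg,\bu)_Q+(\xi_0,\chi(0))$.

\begin{theorem}\label{thmC}
There is an absolute constant $c_1>0$ such that, for every $Y\in\YY$ satisfying \eqref{hyp},
\[
c_1\,\mathcal{I}\le\liminf_{R\to\infty}\frac{\Phi(RY)}{R^{3/2}}\le\limsup_{R\to\infty}\frac{\Phi(RY)}{R^{3/2}}\le\frac2{3\sqrt3}\,\mathcal{I},\qquad\text{where }\ \mathcal{I}=\int_Q\Big(\frac{h}{\sigma r}\Big)^{1/2}|\bg|^{3/2}.
\]
\end{theorem}

Before the proof, we fix notation for the rest of the paper. Let $R\ge1$ and $A=R^{1/2}$. For $\by\in L^2(Q)$, put
\begin{equation}\label{Psi}
\Psi_R(\by)=\max_{\U\in\UU}\big\{A^{-1}(\by,\bu)_Q-A^{-3}\EE(\U)\big\}.
\end{equation}
This function is finite and convex, and $\Phi(RY)=A^3\Psi_R(\bg)+R(\xi_0,\chi(0))$. The maximizers for $\by=\bg+\bq$ are exactly the optimal controls for the target $R(\bu_d+\bq,\xi_d,\mathbf{0},\xi^f)$.

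Suppose that $\|\by-\bg\|_Q\le1$. Comparison with the zero control and \eqref{en1} show that a maximizer satisfies $\EE(\U)\le CA^2(1+\EE(\U))^{1/3}$. Hence
\begin{equation}\label{apriori}
\EE(\U)\le CA^3,\qquad\|\bu\|_{L^3(Q)}\le CA,\qquad\sup_t\big(\|\bu(t)\|+\|\xi(t)\|\big)+\|\nabla\bu\|_Q\le CA^{3/2}.
\end{equation}
In particular, $\Psi_R$ is Lipschitz on this ball, uniformly in $R$.

It is convenient to prescribe the flow instead of the control. If $\bv\in\WW$ and $\bv(0)=\mathbf{0}$, then $(\bar\bu+\bv,\bar\xi+Z[\bv])$ is the state for the control
\begin{equation}\label{Uv}
\U[\bv]=\partial_t\bv+\gamma b(\bv)+\dv\big(Z[\bv]\,\mathrm{Id}-\alpha\nabla\bv\big)+N[\bv],
\end{equation}
where, with $\bar\bw=\bar\bu+\bw^0\in L^4(Q)$,
\[
Z[\bv](t)=-\int_0^t\dv(h\bv)\dd s,\qquad N[\bv]=\beta\bk\times\bv+\gamma\big(b(\bar\bw+\bv)-b(\bar\bw)-b(\bv)\big).
\]
We have $|N[\bv]|\le C(|\bv|+|\bar\bw||\bv|+|\bar\bw|^2)$. Since $L^{4/3}(\Omega)\subset H^{-1}(\Omega)$, it follows that
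\begin{equation}\label{N}
\|N[\bv]\|_{\UU}\le C\big(1+\|\bv\|_{L^4(0,T;L^2)}\big)\le C\Big(1+\|\bv\|_Q^{1/2}\sup_t\|\bv(t)\|^{1/2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmC}]
We use the formula
\begin{equation}\label{legendre}
\max_{s\ge0}\,(ps-qs^3)=\frac2{3\sqrt3}\,p^{3/2}q^{-1/2}\qquad(p\ge0,\ q>0).
\end{equation}
By \eqref{en2} and \eqref{apriori}, an optimal flow satisfies
\[
\Psi_R(\bg)\le\int_Q\big(|\bg||\bu/A|-\sigma\gamma|\bu/A|^3\big)+CA^{-1/2},
\]
and the upper bound follows from \eqref{legendre}.

For the lower bound, we construct shear flows. By \eqref{W}, there is $s>0$ with $\int_0^1|W+s|(W+s)=0$. Then $V=1+W/s$ has mean one, and $|V|V=P'$ for a $1$-periodic function $P$ with mean zero. The number $K_0=\int_0^1(P^2+V'^2)$ is an absolute constant.

Let $B_j$ be the open cubes of a grid in $\R^3$ that are contained in $Q$. Let $\bg_j$ be the average of $\bg$ on $B_j$, and let $\Gamma_j=\sup_{B_j}\gamma$. Discard the cubes with $\bg_j=\mathbf{0}$. Put $\mathbf{t}_j=\bg_j/|\bg_j|$, and let $\bn_j$ be a unit vector orthogonal to $\mathbf{t}_j$. For $a_j>0$ and $\varphi_j\in C_c^\infty(B_j)$ with $0\le\varphi_j\le1$, define
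\[
\bv=A\sum_ja_j\varphi_j\,V(\bn_j\cdot x/\varepsilon_j)\,\mathbf{t}_j,\qquad\varepsilon_j^2=\frac{\sigma}{\Gamma_ja_jA}.
\]
Then $\bv(0)=\bv(T)=\mathbf{0}$. Since $\mathbf{t}_j\cdot\bn_j=0$, the functions $\bv$, $\partial_t\bv$ and $Z[\bv]$ are $O(A)$ uniformly on $Q$. By \eqref{N}, $\|N[\bv]\|_{\UU}=O(A)$. The Riemann--Lebesgue lemma gives
\[
\limsup_{R\to\infty}A^{-3}\|\nabla\bv\|_Q^2\le\frac1\sigma\Big(\int_0^1V'^2\Big)\sum_j\Gamma_ja_j^3|B_j| .
\]
Writing $P_j=P(\bn_j\cdot x/\varepsilon_j)$, we have
\[
\gamma b(\bv)=\dv\sum_jA^2a_j^2\varepsilon_j\gamma\varphi_j^2P_j\,\mathbf{t}_j\otimes\bn_j-\sum_jA^2a_j^2\varepsilon_j\big(\bn_j\cdot\nabla(\gamma\varphi_j^2)\big)P_j\,\mathbf{t}_j .
\]
After division by $A^{3/2}$, the last sum is uniformly bounded, and for every $t$ it tends to zero weakly in $L^2(\Omega)$. By the compactness of $L^2(\Omega)\subset H^{-1}(\Omega)$ and dominated convergence, it tends to zero in $\UU$. Therefore
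\[
\limsup_{R\to\infty}A^{-3}\|\gamma b(\bv)\|_{\UU}^2\le\sigma\Big(\int_0^1P^2\Big)\sum_j\Gamma_ja_j^3|B_j| .
\]
By \eqref{Uv}, $\EE(\U[\bv])\le\|\gamma b(\bv)\|_{\UU}^2+(\alpha^2+\frac12)\|\nabla\bv\|_Q^2+o(A^3)$. Since $\alpha^2+\frac12\le\sigma^2$ and $V$ has mean one, we conclude that
\[
\liminf_{R\to\infty}\Psi_R(\bg)\ge\sum_j\Big(a_j\int_{B_j}\varphi_j\,\bg\cdot\mathbf{t}_j-K_0\sigma\Gamma_ja_j^3|B_j|\Big).
\]
We let $\varphi_j$ increase to $1$ on $B_j$, optimize each $a_j$ by \eqref{legendre}, and let the mesh tend to zero. This gives the lower bound with $c_1=2/(3\sqrt{3K_0})$.
\end{proof}

\subsection{Oscillations of optimal flows}
Next, we show that every optimal flow oscillates at the length scale used in the construction above. For $\bv\in L^2(Q)$, extended by zero outside $\Omega$, let
\[
\omega(\bv,\delta)=\sup_{z\in\R^2,\ |z|\le\delta}\|\bv(\cdot+z,\cdot)-\bv\|_{L^2(\R^2\times(0,T))}.
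\]
This is a seminorm in $\bv$. It is bounded by $2\|\bv\|_Q$, and also by $\delta\|\nabla\bv\|_Q$ if $\bv\in L^2(0,T;H_0^1(\Omega))$.

\begin{theorem}\label{thmD}
Let $Y\in\YY$ satisfy \eqref{hyp}, with $\bg\neq\mathbf{0}$. There are $c,C>0$ such that, for all large $R$, every optimal flow $\bu_R$ for $RY$ satisfies
\begin{equation}\label{modulus}
c\min\{1,\delta R^{1/4}\}\le\omega(R^{-1/2}\bu_R,\delta)\le C\min\{1,\delta R^{1/4}\}\qquad\text{for all }\delta>0,
\end{equation}
and the set $\{(x,t)\in Q:\ \bg\cdot\bu_R<0\}$ has measure at least $c$.
\end{theorem}

The lower bound in \eqref{modulus} comes from the following lemma, which does not require optimality.

\begin{lemma}\label{osc}
For every $M\ge1$ there are $K,c_*,A_0>0$ with the following property. If $A\ge A_0$, $\EE(\U)\le MA^3$ and $\|\bu\|_Q\ge A/M$, then $\omega(\bu/A,KA^{-1/2})\ge c_*$.
\end{lemma}

\begin{proof}
The constants in this proof may depend on $M$. By \eqref{en1}, $\|\bu\|_{L^3(Q)}\le CA$. By \eqref{asred} and \eqref{G0},
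\begin{equation}\label{balance}
\partial_t\bu+\gamma b(\bu)=\dv\widetilde F+G^0,\qquad\|\widetilde F\|_Q\le CA^{3/2},\qquad\|G^0\|_{L^1(Q)}\le CA .
\end{equation}
For $\delta\le1$, let $\rho_\delta$ be a standard mollifier in $x$, supported in the ball of radius $\delta$. Put $\mm=\rho_\delta*\bu$, $\omega=\omega(\bu,\delta)$ and $Q_\delta=\{(x,t)\in Q:\operatorname{dist}(x,\partial\Omega)>\delta\}$. Then $\|\mm-\bu\|_Q\le\omega\le CA$. In $Q_\delta$, we have
\[
\partial_t\mm+\gamma b(\mm)=H:=\rho_\delta*(\dv\widetilde F+G^0)+\gamma\big(b(\mm)-b(\bu)\big)+\big(\gamma b(\bu)-\rho_\delta*(\gamma b(\bu))\big).
\]
By \eqref{bineq}, the Cauchy--Schwarz inequality and the boundedness of $\nabla\gamma$,
\[
\|H\|_{L^1(Q_\delta)}\le C\big(A^{3/2}\delta^{-1}+A+A\omega+\delta A^2\big).
\]
For almost every $x$, the function $\mm(x,\cdot)$ is absolutely continuous, and $\partial_t|\mm|+\gamma|\mm|^2\le|H|$ almost everywhere in $Q_\delta$. Integrating, we find $\int_{Q_\delta}|\mm|^2\le C(\|\bu_0\|_{L^1}+\|H\|_{L^1(Q_\delta)})$. H\"older's inequality gives $\int_{Q\setminus Q_\delta}|\bu|^2\le CA^2\delta^{1/3}$. Altogether,
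\[
\frac1{M^2}\le\frac{\|\bu\|_Q^2}{A^2}\le C\Big(\frac\omega A+\frac1{\delta A^{1/2}}+\delta^{1/3}+\frac1A\Big).
\]
We take $\delta=KA^{-1/2}$, and choose first $K$ and then $A_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Put $\bv_R=\bu_R/A$. The upper bound in \eqref{modulus} follows from \eqref{apriori}. By Theorem \ref{thmC}, for large $R$,
\begin{equation}\label{corr}
(\bg,\bv_R)_Q\ge\Psi_R(\bg)\ge c>0 .
\end{equation}
Thus Lemma \ref{osc} applies, and it gives the lower bound for $\delta=KA^{-1/2}$. The other values of $\delta$ follow because $\omega$ is nondecreasing in $\delta$ and $\omega(\bv,n\delta)\le n\,\omega(\bv,\delta)$ for positive integers $n$.

Suppose that the last assertion fails. Then, for a sequence of optimal flows with $R\to\infty$, the measure of $\{\bg\cdot\bv_R<0\}$ tends to zero. By \eqref{balance}, $\gamma b(\bv_R)\to\mathbf{0}$ in the sense of distributions. Since $\bv_R$ is bounded in $L^3(Q)$, the convergence is also weak in $L^{3/2}(Q)$. With $\widehat\bg=\bg/(1+|\bg|)$, we get $\int_Q\gamma|\bv_R|\,\bv_R\cdot\widehat\bg\to0$. The part of this integral over $\{\bg\cdot\bv_R<0\}$ tends to zero by H\"older's inequality. Hence
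\[
\int_Q(\bv_R\cdot\widehat\bg)_+^2\le C\int_Q\gamma|\bv_R|\,(\bv_R\cdot\widehat\bg)_+\to0 .
\]
But then $(\bg,\bv_R)_Q\le\|1+|\bg|\|_Q\,\|(\bv_R\cdot\widehat\bg)_+\|_Q\to0$, which contradicts \eqref{corr}.
\end{proof}

\subsection{Non-uniqueness of optimal controls}
Let $\Sigma\subset\YY$ be the set of targets with zero terminal velocity that have more than one optimal control.

\begin{theorem}\label{thmE}
Let $Y\in\YY$ satisfy \eqref{hyp}, with $\bg\ne\mathbf{0}$. There is $c>0$ with the following property. For every $\varepsilon>0$ and every $R\ge R_0(\varepsilon)$, there is $\bq\in C_c^\infty(Q;\R^2)$ with $\|\bq\|_Q\le\varepsilon$ such that the target $R(\bu_d+\bq,\xi_d,\mathbf{0},\xi^f)$ has two optimal controls whose flows satisfy
\[
\|\bu^1-\bu^2\|_Q\ge cR^{1/2}.
\]
Consequently, $\operatorname{dist}(RY,\Sigma)=o(R)$ for every $Y\in\YY$ with $\bu^f=\mathbf{0}$.
\end{theorem}

By \eqref{apriori}, the distance between the two flows is comparable to their size. The idea of the proof is that small displacements of an optimal flow are nearly optimal, while their average does not oscillate.

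Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. For small $z\in\R^2$, the map $X_z(x)=x+\eta(x)z$ is a diffeomorphism of $\Omega$. We define
\[
\TT_z\bv=\frac{h}{h\circ X_z}\,\bv\circ X_z .
\]
Since $\gamma=r/h$, this choice of the factor gives the exact identity
\begin{equation}\label{commute}
\gamma\,b(\TT_z\bv)=\TT_z\big(\gamma\,b(\bv)\big).
\end{equation}
Exactness matters because \eqref{apriori} gives the bound $CA^{3/2}$ in $\UU$ only for the sum $\partial_t\bv+\gamma b(\bv)$, and not for its two terms separately. Below, $o_z(1)$ denotes a nonnegative quantity that tends to zero as $z\to0$. It may depend on $\eta$, but not on $R$ or on the optimal control.

\begin{lemma}\label{deform}
Let $Y$ satisfy \eqref{hyp}, and let $\U$ be optimal for $RY$, with the flow $\bu=\bar\bu+\bv$. Put $\bu_z=\bar\bu+\TT_z\bv$ and $\U_z=\U[\TT_z\bv]$. Then, for small $z$,
\[
A^{-1}(\bg,\bu_z)_Q-A^{-3}\EE(\U_z)\ge\Psi_R(\bg)-o_z(1)-CA^{-1/4}.
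\]
\end{lemma}

\begin{proof}
As $z\to0$, the maps $X_z$ and $X_z^{-1}$ tend to the identity in $C^2$. Also $\kappa_z:=h/(h\circ X_z)\to1$ in $C^1(\overline\Omega)$, because $\nabla h$ is uniformly continuous. The adjoint of $\TT_z$ in $L^2(\Omega)$ is $\TT_z^*\phi=(\kappa_z\phi/\det\nabla X_z)\circ X_z^{-1}$. By the chain rule and Poincar\'e's inequality, for $\phi\in H_0^1(\Omega)$,
\begin{equation}\label{chain}
\|\nabla(\TT_z\phi)-(\nabla\phi)\circ X_z\|+\|\nabla(\TT_z^*\phi)-(\nabla\phi)\circ X_z^{-1}\|\le o_z(1)\|\nabla\phi\| .
\end{equation}
Thus $\TT_z$ extends by duality to $H^{-1}(\Omega)$, and its norm on each of $L^2$, $L^3$, $H_0^1$ and $H^{-1}$ is at most $1+o_z(1)$. In particular, $\TT_z\bv\in\WW$, $\TT_z\bv(0)=\mathbf{0}$ and $\partial_t\TT_z\bv=\TT_z\partial_t\bv$.

For $F\in L^2(\Omega)$, we have $\langle\TT_z\dv F,\phi\rangle=-(F,\nabla\TT_z^*\phi)$. So \eqref{chain} and a change of variables give
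\begin{equation}\label{divcomm}
\|\TT_z\dv F-\dv(F\circ X_z)\|_{H^{-1}}\le o_z(1)\|F\| .
\end{equation}
Similarly, \eqref{chain} and the uniform continuity of $h$ and $\nabla h$ give
\begin{equation}\label{Zcomm}
\sup_t\|Z[\TT_z\bv](t)-Z[\bv](t)\circ X_z\|\le o_z(1)\|\nabla\bv\|_Q .
\end{equation}

We now compute $\U_z-\TT_z\U$ from \eqref{Uv}. The time derivatives cancel, and so do the friction terms, by \eqref{commute}. The divergence terms differ by at most $o_z(1)A^{3/2}$ in $\UU$, by \eqref{chain}--\eqref{Zcomm} and \eqref{apriori}. By \eqref{N} and \eqref{apriori}, both $N[\TT_z\bv]$ and $\TT_zN[\bv]$ are $O(A^{5/4})$ in $\UU$. Hence
\[
\|\U_z\|_{\UU}\le\|\U\|_{\UU}+o_z(1)A^{3/2}+CA^{5/4}.
\]
The same inequality holds for the other five norms in $\EE$, by the bounds on $\TT_z$ and by \eqref{Zcomm}. All these norms are $O(A^{3/2})$, so $\EE(\U_z)\le\EE(\U)+o_z(1)A^3+CA^{11/4}$. Finally, $\TT_z^*\bg\to\bg$ in $L^2(Q)$, and therefore $|(\bg,\bu_z-\bu)_Q|=|(\TT_z^*\bg-\bg,\bv)_Q|\le o_z(1)A$.
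\end{proof}

\begin{proof}[Proof of Theorem \ref{thmE}]
\emph{Step 1: Optimal flows for all nearby targets oscillate.}
By Theorem \ref{thmC} and the uniform Lipschitz bound on $\Psi_R$, there is $\varepsilon_0\in(0,1]$ such that $\Psi_R(\by)$ is bounded below by a positive constant for $\|\by-\bg\|_Q\le\varepsilon_0$ and large $R$. By \eqref{apriori}, and as in \eqref{corr}, there is then $M$ such that every maximizer in \eqref{Psi} for such $\by$ satisfies $\EE(\U)\le MA^3$ and $\|\bu\|_Q\ge A/M$. For large $R$, Lemma \ref{osc} gives
\begin{equation}\label{allosc}
\omega(\bu/A,KA^{-1/2})\ge c_*
\end{equation}
for all these maximizers. We may assume that $\varepsilon\le\min\{\varepsilon_0,c_*/22\}$.

\emph{Step 2: An approximate subgradient that does not oscillate.}
Let $\eta$ be a cut-off function, to be fixed below, and let $\bv$ and $\bu_z$ be as in Lemma \ref{deform}. Choose $\delta>0$ so small that, for $|z|\le\delta$, the norm of $\TT_z$ on $L^3$ is at most $2$ and the term $o_z(1)$ in that lemma is at most $\varepsilon^2/2$. Put
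\[
\mm=\frac1A\int_{\R^2}\rho_\delta(z)\,\bu_z\dd z .
\]
We use $\U_z$ as a competitor in \eqref{Psi} and average over $z$. For large $R$, this gives
\begin{equation}\label{subgr}
\Psi_R(\bg+\bq)\ge\Psi_R(\bg)+(\bq,\mm)_Q-\varepsilon^2\qquad\text{for all }\bq\in L^2(Q).
\end{equation}
Extend $\bv/h$ by zero, and put
\[
\mm_1(x,t)=\frac{\eta(x)h(x)}{A}\int_{\R^2}\rho_\delta(z)\,\frac{\bv}{h}(x+z,t)\dd z .
\]
The function $\mm_2=\mm-\mm_1-\bar\bu/A$ vanishes where $\eta=1$. By \eqref{apriori}, it is bounded in $L^3(Q)$ independently of $\eta$, $\delta$ and $R$. Hence $\|\mm_2\|_Q\le C|\{x\in\Omega:\eta(x)\neq1\}|^{1/6}$, and we fix $\eta$ so that the right side is at most $\varepsilon$. The function $\mm_1$ is bounded in $L^2(0,T;H_0^1(\Omega))$ by a constant that depends on $\eta$ and $\delta$, but not on $R$. Therefore, for large $R$,
\begin{equation}\label{noosc}
\omega(\mm,KA^{-1/2})\le3\varepsilon .
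\end{equation}

\emph{Step 3: Choice of the target.}
Fix such a value of $R$. By Remark \ref{weak}, the set $\mathcal{K}=\{\bu/A:\EE(\U)\le MA^3\}\cup\{\mm\}$ is relatively compact in $L^2(Q)$. So there is a finite dimensional space $\mathcal{X}\subset C_c^\infty(Q;\R^2)$ whose orthogonal projection $\Pi$ satisfies $\|\bw-\Pi\bw\|_Q\le\varepsilon$ for all $\bw\in\mathcal{K}$. By \eqref{subgr}, the continuous function
\[
\Theta(\bq)=\Psi_R(\bg+\bq)-(\bq,\mm)_Q+\|\bq\|_Q^2,\qquad\bq\in\mathcal{X},
\]
satisfies $\Theta(\bq)\ge\Theta(\mathbf{0})-\varepsilon^2+\|\bq\|_Q^2$. Hence it has a minimizer $\bq$, and $\|\bq\|_Q\le\varepsilon$.

Let $\mathcal{M}\subset\mathcal{K}$ be the set of the functions $\bu/A$, where $\U$ is a maximizer in \eqref{Psi} for $\by=\bg+\bq$. Let $d$ be the diameter of $\mathcal{M}$ in $L^2(Q)$, and fix $\bw_0\in\mathcal{M}$. For $\bz\in\mathcal{X}$ and $s>0$, let $\bw_s$ be the function $\bu/A$ of a maximizer for $\bg+\bq+s\bz$. Then $\Psi_R(\bg+\bq+s\bz)-\Psi_R(\bg+\bq)\le s(\bz,\bw_s)_Q$, and so
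\[
0\le\frac{\Theta(\bq+s\bz)-\Theta(\bq)}{s}\le(\bz,\bw_s-\mm+2\bq)_Q+s\|\bz\|_Q^2 .
\]
By Remark \ref{weak}, $\bw_s$ converges to an element of $\mathcal{M}$ along a sequence $s\to0$. Thus $(\bz,\bw_0-\mm+2\bq)_Q\ge-d\,\|\bz\|_Q$ for all $\bz\in\mathcal{X}$. This means that $\|\Pi(\bw_0-\mm)+2\bq\|_Q\le d$, and hence $\|\bw_0-\mm\|_Q\le d+4\varepsilon$. By \eqref{allosc} and \eqref{noosc},
\[
c_*\le\omega(\bw_0,KA^{-1/2})\le3\varepsilon+2(d+4\varepsilon)\le\frac{c_*}2+2d .
\]
Therefore $d\ge c_*/4$, which proves the first assertion with $c=c_*/5$. The second assertion follows because the targets that satisfy \eqref{hyp} with $\bg\ne\mathbf{0}$ are dense in $\{Y\in\YY:\bu^f=\mathbf{0}\}$.
\end{proof}

\end{document}
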